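# Lossless but Not Universal: The Approximation Ratio of Graph2Seq

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing networks with random features can solve any graph problem, given enough depth and width. Graph2Seq appears to have all three resources. It injects noise, represents each vertex by an infinite time-series, and is provably invertible. We ask how small a vertex cover the vertices can select from these time-series. We show that on $n$-vertex graphs the best approximation ratio, over all widths, weights, sequence lengths and per-vertex readouts, is $2-\Theta(1/\sqrt{\log n})$. The obstruction is that a vertex's update ignores its own previous state. The matching upper bound combines an entropy argument with a Buser-type inequality on the bipartite double cover. For maximum independent set, we show that a gap of $\Omega(n^{1/4})$ remains even when the network is rerun after every selected vertex.

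## 1 Introduction

Graph neural networks are widely used as heuristics for combinatorial optimization, and much is known about their limits. Deterministic networks cannot break symmetry, and shallow networks cannot see far. Once both restrictions are lifted, the standard architectures become universal (Loukas, 2020; Abboud et al., 2021).

Graph2Seq (Venkatakrishnan et al., 2018) lifts both. It represents a vertex $v$, with neighborhood $\Gamma(v)$, by the whole trajectory of

$$x_v(t+1)=\mathrm{relu}\Big(W\sum_{u\in\Gamma(v)}x_u(t)+b\Big)+\xi_v(t+1),\tag{1}$$

where the $\xi_v(t)$ are independent $N(0,\sigma^2I_d)$ vectors. Its authors prove that the trajectories jointly determine the graph. Their solver selects one vertex per round. However, in their Appendix D.3 they observe, on a planted instance, that the first round's vertex scores already identify an entire optimal cover.

This raises a question: *how good a cover can be read off the Graph2Seq trajectories, vertex by vertex, on arbitrary graphs?*

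Invertibility suggests an optimal one. We show that the answer is barely better than the factor 2 given by a maximal matching. The right side of (1) does not contain $x_v(t)$, so the dynamics cannot tell which states at consecutive times belong to the same vertex. The readout at $v$ knows this for $v$, but cannot communicate it.

Our results are the following.

1. No per-vertex readout achieves a ratio below $2-O(1/\sqrt{\log n})$. This holds for every update rule without a self-term, even with global pooling (Theorem 1).
2. Rule (1), with suitable weights and readout, achieves $2-\Omega(1/\sqrt{\log n})$ (Theorem 2).
3. For maximum independent set, the full one-vertex-per-round solver loses a factor $\Omega(n^{1/4})$, whatever its weights (Theorem 3).

## 2 Related Work

**Neural networks on graphs.** Sato et al. (2019) prove that 2 is the optimal vertex cover ratio for deterministic networks with port numberings. Random features improve such ratios for other problems (Sato et al., 2021). They also give universality, both for finite networks (Abboud et al., 2021; Gonon et al., 2026) and for recurrent ones (Rosenbluth & Grohe, 2025). All of these networks let a vertex keep its state.

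The lower bounds we know for randomized message passing restrict a resource, such as rounds (Kuhn et al., 2016), depth and width (Loukas, 2020), or the supply of random colors (Nerem et al., 2026). Ours restrict none of these.

**Double covers.** Non-isomorphic graphs can have the same bipartite double cover. This is studied under the name two-fold isomorphism (Lauri et al., 2014). The graphs with a given cover are its quotients by polarities (Imrich & Pisanski, 2008; Mizzi, 2026). We borrow this language. Our problem is to optimize over all these quotients at once, without knowing which one is the input.

**Combinatorial optimization and random walks.** Nemhauser & Trotter (1975) use the double cover to solve the linear relaxation of vertex cover. Karakostas (2009) obtains the ratio $2-\Theta(1/\sqrt{\log n})$ by semidefinite programming. We know of no reduction between his result and ours.

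Our rounding is a form of correlated sampling (Kleinberg & Tardos, 2002). Its analysis adapts Ledoux's (1994) proof of Buser's inequality, which Klartag et al. (2016) carried over to graphs. It also uses the entropy increment argument of Erschler & Karlsson (2010) and Benjamini et al. (2015).

## 3 Dynamical Systems Without a Self-Term

### 3.1 Formal Computation Model

Graphs are finite, simple and undirected. We write $\mathrm{vc}(G)$ for the minimum size of a vertex cover, and $\{\!\{\cdot\}\!\}$ for a multiset. Logarithms are natural.

**Self-free dynamics.** A dynamical system is *self-free* if its initial states are i.i.d. and

$$x_v(t+1)=\Phi_t\big(\{\!\{x_u(t):u\in\Gamma(v)\}\!\},\ \{\!\{x_u(t):u\in V\}\!\},\ \xi_v(t+1)\big).\tag{2}$$

Here the noise variables are i.i.d. and independent of the initial states, and the $\Phi_t$ are arbitrary measurable maps. Rule (1) is a special case.

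The *view* of $v$ consists of $x_v(t)$ and the two multisets in (2), for all $t\ge0$. It contains every input that Graph2Seq's recurrent readout receives at $v$ in the first round.

**One-shot schemes.** A *scheme* for $n$-vertex graphs consists of a self-free system and a measurable readout. The readout decides from the view of $v$ whether $v$ joins the output $S$. Both parts may depend on $n$.

A scheme is *valid* if, on every $n$-vertex graph, $S$ is a vertex cover with probability at least $1-1/n$. Its *ratio* is the maximum of $\mathbb E|S|/\mathrm{vc}(G)$ over $n$-vertex graphs with at least one edge.

### 3.2 What a Vertex Cannot See

Let $\pi$ be an automorphism of $G$ with $\pi^2=\mathrm{id}$ that maps no vertex to a neighbor. The *twist* $G^\pi$ is the simple graph in which $u$ and $v$ are adjacent when $\pi u$ and $v$ are adjacent in $G$. For example, exchanging two disjoint triangles twists them into a hexagon.

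**Proposition 1.** *The runs of a self-free system on all twists of $G$ can be coupled so that the view of $v$ in $G^\pi$ depends on $\pi$ only through $\pi v$.*

A vertex therefore learns nothing about how the twist acts elsewhere. We use this to build graphs with independent sets of nearly half the vertices, which no valid scheme can exploit (proofs in Appendix A).

**Theorem 1.** *There is a constant $C$ such that, for all large $n$, every valid scheme has ratio at least $2-C/\sqrt{\log n}$.*

## 4 Neural Network Design

We now match Theorem 1. We first solve a combinatorial problem in which the double cover is public and each vertex knows only its own two lifts. We then implement the solution with rule (1).

**Polarities and rules.** Let $B$ be a bipartite graph with sides $L,R$ and positive vertex weights $\omega$. Let $\Lambda$ be the group of weight-preserving automorphisms that either preserve or exchange the sides.

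A *polarity* is an involution $g\in\Lambda$ that exchanges the sides and maps no vertex to a neighbor. The quotient $B/g$ has the pairs $\{p,gp\}$ as vertices, with weights $\omega(p)$. Two pairs are adjacent if $B$ has an edge between them. For weighted graphs, $\mathrm{vc}$ denotes the minimum weight of a cover.

Two pairs $\{p,q\}$ and $\{p',q'\}$, with $p,p'\in L$ and $q,q'\in R$, *conflict* if $pq'$ and $p'q$ are both edges. A *rule* $F$ is a set of such pairs with no conflicts. Adjacent vertices of $B/g$ conflict. Hence, for every polarity $g$, the vertices of $B/g$ outside $F$ form a cover. Call its weight $\mathrm{cost}(F,g)$.

Throughout, let

$$K=\lceil32\log(2n)\rceil,\qquad \theta=\frac1{70\sqrt K}.$$

**Proposition 2.** *If $B$ has at most $2n$ vertices, there is a random rule $F$ such that, for every polarity $g$,*

$$\mathbb E\,\mathrm{cost}(F,g)\le(2-2\theta)\,\mathrm{vc}(B/g).$$

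The idea is to sample optimal independent sets of randomly guessed quotients and lift them to $B$. Each pair follows the first sample that treats its two members alike.

Suppose this procedure gained almost nothing over the factor 2. We show that a random walk along polarities would then need far more than $\log n$ steps to cross the cut defined by a sampled set. But a walk on $2n$ points forgets its first step within $O(\log n)$ steps, and the set's own polarity crosses the cut in one step. Appendix B.1 makes this contradiction precise.

**Implementation.** The noise supplies vertex names and a shared random seed. From its own trajectory, a vertex can then recover the double cover of its component, with twins merged, and its own pair in it (proof in Appendix B.2).

**Theorem 2.** *For every $n\ge2$ and $\sigma>0$, there are $d,W,b$ and a readout of $(x_v(t))_{t\le n+3}$ such that rule (1), started at zero, is a valid scheme with ratio at most $2-\theta$.*

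*Consequently, the optimal ratio is $2-\Theta(1/\sqrt{\log n})$, both for Graph2Seq and for all self-free systems.*

**Remark.** Theorem 2 concerns expressive power, and its width and readout are not efficient. With a term $W_0x_v(t)$ inside the relu, vertices could transmit their names together with their neighborhoods. Each would then learn its component and could select a canonical minimum cover, as in the universality results of Section 2.

## 5 Other Problems: Maximum Independent Set

The full Graph2Seq solver selects the feasible vertex with the highest $Q$-value, marks it, and reruns the network. Its $Q$-value is the sum of a term common to all vertices and a term computed from the vertex's view. Its first selection therefore maximizes a function of the view.

Call an independent set algorithm *view-greedy* if its output contains a first vertex chosen in this way from a self-free system. Ties are broken by a fixed or independent random vertex order. After this first selection, the algorithm is unrestricted (proof in Appendix C).

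**Theorem 3.** *Let $\ell\ge2$ and $n=2\ell^4$. For every view-greedy algorithm, there is an $n$-vertex graph with independence number $\ell^2$ on which the expected output size is at most $5\ell$.*

## 6 Conclusion

The Graph2Seq trajectories jointly determine the graph, yet the best cover that vertices can select from them has ratio $2-\Theta(1/\sqrt{\log n})$. Noise, unbounded depth and global pooling do not compensate for the missing self-term.

Theorem 1 does not cover schemes that repair their output or feed selections back. The optimal vertex cover ratio of such schemes remains open. So do the optimal exponent in Theorem 3 and the one-shot ratio for max cut.

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
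- A. Erschler, A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Ann. Inst. Fourier*, 2010.
- L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- W. Imrich, T. Pisanski. Multiple Kronecker covering graphs. *European J. Combin.*, 2008.
- G. Karakostas. A better approximation ratio for the vertex cover problem. *ACM Trans. Algorithms*, 2009.
- B. Klartag, G. Kozma, P. Ralli, P. Tetali. Discrete curvature and abelian groups. *Canad. J. Math.*, 2016.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 2016.
- J. Lauri, R. Mizzi, R. Scapellato. A generalisation of isomorphisms with applications. arXiv:1403.0342, 2014.
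- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- R. Mizzi. Lifting and folding: a framework for unstable graphs and TF-cousins. arXiv:2603.27559, 2026.
- G. Nemhauser, L. Trotter. Vertex packings: structural properties and algorithms. *Math. Programming*, 1975.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- E. Rosenbluth, M. Grohe. Repetition makes perfect: recurrent graph neural networks match message-passing limit. arXiv:2505.00291, 2025.
- R. Sato, M. Yamada, H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. NeurIPS, 2019.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.
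- S. B. Venkatakrishnan, M. Alizadeh, P. Viswanath. Graph2Seq: scalable learning dynamics for graphs. arXiv:1802.04948, 2018.

## A Section 3 Proofs

### A.1 Proof of Proposition 1

Take one run on $G$, and set

$$x^\pi_v(t)=x_{\pi^tv}(t),\qquad \xi^\pi_v(t)=\xi_{\pi^tv}(t).$$

The initial states are unchanged, and the permuted noise is again i.i.d.

A vertex $u$ is a neighbor of $v$ in $G^\pi$ exactly when $\pi^tu$ is a neighbor of $\pi^{t+1}v$ in $G$. So at time $t$, the neighbor multiset of $v$ in $G^\pi$ equals that of $\pi^{t+1}v$ in $G$. The global multiset is unchanged.

Hence $x^\pi$ satisfies (2) on $G^\pi$. The view of $v$ is assembled from the views of $v$ and $\pi v$ in $G$, taken alternately. ∎

### A.2 Proof of Theorem 1

**The graphs.** Let $r$ be the largest integer with $3^{r^2}\le\sqrt n$, and let $m=r^2$. Thus $r=\Theta(\sqrt{\log n})$.

Let $H$ have as vertices the words $y\in\{-1,0,1\}^m$ with exactly $r$ zeros. Join $y$ and $y'$ if their zero sets differ and $y_ky'_k\ge0$ for all $k$. Let $G$ consist of as many disjoint copies of $H$ as fit in $n$ vertices, together with fewer than $\sqrt n$ isolated vertices.

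For $J\subseteq[m]$, let $\pi_J$ negate the coordinates in $J$ in every copy and fix the added vertices. This is an involutive automorphism. It preserves zero sets, so it maps no vertex to a neighbor. Write $G_i$ and $G_{ij}$ for the twists by $\pi_{\{i\}}$ and $\pi_{\{i,j\}}$.

In $G_i$, the words with $y_i=1$ are independent. Therefore

$$\mathrm{vc}(G_i)\le(1+1/r)\,n/2.\tag{3}$$

**Validity forces a tournament.** Couple the runs by Proposition 1. With probability at least $1-m^2/n$, the outputs on all the graphs $G_{ij}$ are covers. Fix such an outcome, a copy of $H$, and a word $z\in\{\pm1\}^m$.

For an $r$-set $Z$, let $z^Z$ be $z$ with the coordinates in $Z$ set to zero. Define

$$\mathcal F_i=\{Z:\ i\notin Z\text{ and }z^Z\text{ is omitted from the output on }G_i\}.$$

Suppose that $j\in Z\in\mathcal F_i$ and $i\in Z'\in\mathcal F_j$, and put $y=z^Z$ and $y'=z^{Z'}$. Then $\pi_{\{i,j\}}y=\pi_{\{i\}}y$ and $\pi_{\{i,j\}}y'=\pi_{\{j\}}y'$. So both words are also omitted on $G_{ij}$.

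But they are adjacent in $G_{ij}$. Indeed, $Z\ne Z'$, and $y_ky'_k$ is zero for $k\in\{i,j\}$ and nonnegative otherwise. This contradicts the choice of outcome.

We can therefore choose a tournament on $[m]$ such that $i\to j$ implies that no member of $\mathcal F_i$ contains $j$.

**Counting.** Let $d_i$ be the out-degree of $i$. All members of $\mathcal F_i$ avoid $d_i+1$ specified elements. They thus make up at most a fraction $(1-r/m)^{d_i+1}\le e^{-(d_i+1)/r}$ of the $r$-sets.

Any $k$ vertices of a tournament span $\binom k2$ arcs, so the $k$-th smallest out-degree is at least $(k-1)/2$. Hence

$$\frac1m\sum_i\frac{|\mathcal F_i|}{\binom mr}\le\frac1m\sum_{k\ge1}e^{-k/(2r)}\le\frac2r.$$

For uniform $z$ and $Z$, the word $z^Z$ is uniform in $H$. The words with $y_i=0$, which $\mathcal F_i$ does not count, form a fraction $1/r$. So on average over $i$, at most a fraction $3/r$ of each copy is omitted on $G_i$.

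Taking expectations, some $G_i$ satisfies

$$\mathbb E|S|\ge n\big(1-3/r-n^{-1/2}-m^2/n\big).$$

Together with (3), this gives a ratio of at least $2-O(1/r)$. ∎

## B Section 4 Proofs

### B.1 Proof of Proposition 2

**Reduction to an invariant prior.** Let $\rho=2-2\theta$, and assume that a polarity exists. Consider the finite game with payoff $\mathrm{cost}(F,g)-\rho\,\mathrm{vc}(B/g)$. By the minimax theorem, it suffices to answer each distribution $\nu$ on polarities with a random rule of nonpositive expected payoff.

The value of the best answer is concave in $\nu$, and it is unchanged when $\nu$ is conjugated by an element of $\Lambda$. Its maximum is therefore attained at a conjugation-invariant $\nu$. Fix such a $\nu$.

Draw $g\sim\nu$, and then a uniformly random maximum-weight independent set of $B/g$. Let $I$ be its preimage in $B$. Then $I$ is independent in $B$, we have $gI=I$, and the law of $I$ is $\Lambda$-invariant.

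**The rule.** Take independent copies $I_1,I_2,\ldots$ of $I$. A pair $\{p,q\}$ is *decided* at the first $j$ for which $I_j$ contains both or neither of its members. Put it in $F$ if it is decided by a set containing both.

This is a rule. If a pair enters $F$ at time $j$, then both members of any conflicting pair lie outside $I_j$, so that pair cannot enter at time $j$ or later.

For $p,q$ on opposite sides, let

$$\alpha(p,q)=\mathbb P(p,q\in I),\qquad\beta(p,q)=\mathbb P(p,q\notin I).$$

If $q=gp$ with $\nu(g)>0$, then $\alpha+\beta\ge\nu(g)>0$, and the pair enters $F$ with probability $s(p,q)=\alpha/(\alpha+\beta)$. These functions are symmetric and $\Lambda$-invariant.

Fix an orbit $O$ of $\Lambda$. Define $\varepsilon$ and $\delta$ by

$$\mathbb P(p\notin I)=\tfrac12+\varepsilon,\qquad \mathbb E_g\,s(p,gp)=\delta.$$

Neither depends on $p\in O$. The orbit contributes $\frac12\omega(O)(1-\delta)$ to the expected cost and $\frac12\omega(O)(\frac12+\varepsilon)$ to the expected optimum. It is therefore enough to prove

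$$1-\delta\le\rho\,(\tfrac12+\varepsilon).\tag{4}$$

For pairs in $O$ we have $\beta-\alpha=2\varepsilon$, so $1-s=\frac12+\varepsilon/(\alpha+\beta)$. If $\varepsilon\le0$, this is at most $\frac12+\varepsilon$, and (4) holds. If $\varepsilon>0$ and $\max(\varepsilon,\delta)\ge\theta$, then (4) holds directly.

It remains to rule out the case

$$0<\varepsilon<\theta,\qquad\delta<\theta.\tag{5}$$

Assume (5). In particular, $\delta\le1/4$.

**A random walk.** For $p\in O$ and $\nu(g)>0$, define

$$w_g(p)=1-2s(p,gp)=\frac{2\varepsilon}{\alpha(p,gp)+\beta(p,gp)}\in(0,1].$$

Then $w_g(gp)=w_g(p)$, and $\mathbb E_gw_g(p)=1-2\delta$ for every $p$. For functions $f$ on $O$, set

$$\nabla_gf(p)=f(gp)-f(p),\qquad Pf=f+\tfrac12\mathbb E_g[w_g\nabla_gf].$$

The Markov kernel $P$ is symmetric and has $P(p,p)\ge\frac12$. It is $\Lambda$-invariant, so it commutes with every $\nabla_g$.

Let $h=1$ on $(L\cap I)\cup(R\setminus I)$ and $h=-1$ elsewhere. For $p,q$ on opposite sides, $h(p)\ne h(q)$ exactly when $I$ contains both or neither. Write $h_t=P^th$. With $p$ uniform in $O$, let

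$$e_t=\mathbb E|h(p)-h_t(p)|=1-\mathbb E[h(p)h_t(p)].$$

**Lemma 1.** *For all $t$, we have $e_t\le16\varepsilon\sqrt t+30\varepsilon\delta t$.*

*Proof.* In this proof, $p$, $I$ and $g,k\sim\nu$ are mutually independent.

*Step 1: a pointwise gradient bound.* Since $P(p,p)\ge\frac12$, every $f$ satisfies

$$\big(P(f^2)-(Pf)^2\big)(p)=\tfrac12\sum_{q,q'}P(p,q)P(p,q')\big(f(q)-f(q')\big)^2\ge\tfrac14\mathbb E_g\big[w_g(\nabla_gf)^2\big](p).$$

Fix $j\ge0$. Take $f=h_{j-i}$, apply $P^i$, and sum over $i$. The left side telescopes to $P^{j+1}(h^2)-h_{j+1}^2\le1$. So, pointwise,

$$\sum_{i=0}^jP^i\,\mathbb E_g\big[w_g(\nabla_gh_{j-i})^2\big]\le4.\tag{6}$$

For each $i$, we have $\nabla_gh_j=P^i\nabla_gh_{j-i}$ and $|\nabla_gh_{j-i}|\le2$. Averaging over $i$ gives $|\nabla_gh_j|\le A_g+D_g$, where

$$A_g=\frac1{j+1}\sum_{i=0}^jP^i\big[w_g|\nabla_gh_{j-i}|\big],\qquad D_g=\frac2{j+1}\sum_{i=0}^jP^i[1-w_g].$$

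For every $p$ and $I$,

$$\mathbb E_gA_g(p)\le\frac2{\sqrt{j+1}},\qquad\mathbb E_gD_g(p)=4\delta.\tag{7}$$

The first bound follows from (6), Cauchy–Schwarz and $w_g^2\le w_g$. Note that $D_g$ does not depend on $I$.

*Step 2: localizing the boundary.* Define

$$M_g(p)=w_g(p)\,\mathbf 1[p,gp\in I],\qquad N_g(p)=w_g(p)\,\mathbf 1[p,gp\notin I],\qquad\psi(p)=\mathbb E_kN_k(p).$$

All three take values in $[0,1]$. By the definition of $w_g$, we have $\mathbb E_IM_g(p)=2\varepsilon s(p,gp)$ and $\mathbb E_IN_g(p)=2\varepsilon(1-s(p,gp))$. Hence

$$\mathbb EM_g(p)=2\varepsilon\delta,\qquad\mathbb E_IN_g(p)\le2\varepsilon\ \text{ for all }p,g,\qquad\mathbb E\psi(p)\le2\varepsilon.\tag{8}$$

Considering whether $kp$ and $gkp$ both lie in $I$ gives

$$1\le\mathbf 1[kp\notin I]+\mathbf 1[gkp\notin I]+M_g(kp)+\big(1-w_g(kp)\big).$$

Multiply by $N_g(p)w_k(p)$ and average over $k$. The first term on the right becomes $N_g(p)\psi(p)$.

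For the second term, put $k'=gkg$, which has law $\nu$ for each fixed $g$. Then $gkp=k'(gp)$ and $w_k(p)=w_{k'}(gp)$, so this term becomes $N_g(p)\psi(gp)$. Thus

$$\tfrac12N_g(p)\le(1-2\delta)N_g(p)\le N_g(p)\big(\psi(p)+\psi(gp)\big)+U_g(p),\tag{9}$$

where

$$U_g(p)=\mathbb E_k\big[M_g(kp)+N_g(p)(1-w_g(kp))\big].$$

Average over $I$ first, and use (8) and the fact that $kp$ is uniform given $g,k$. This gives

$$\mathbb EU_g(p)\le2\varepsilon\delta+2\varepsilon\cdot2\delta=6\varepsilon\delta.$$

*Step 3: summing the increments.* Symmetrizing under $p\mapsto gp$,

$$e_{j+1}-e_j=\tfrac14\mathbb E\big[w_g\,\nabla_gh\,\nabla_gh_j\big]\le\tfrac12\mathbb E\big[(M_g+N_g)|\nabla_gh_j|\big].$$

The $M_g$ term is at most $2\varepsilon\delta$. For the $N_g$ term we apply (9). Both $N_g$ and $|\nabla_gh_j|$ are unchanged by $p\mapsto gp$, so this term is at most

$$2\,\mathbb E\big[N_g\psi|\nabla_gh_j|\big]+12\varepsilon\delta\le2\,\mathbb E[\psi A_g]+2\,\mathbb E[N_gD_g]+12\varepsilon\delta.$$

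In $\mathbb E[\psi A_g]$, average over $g$ first. In $\mathbb E[N_gD_g]$, average over $I$ first. By (7) and (8), these are at most $4\varepsilon/\sqrt{j+1}$ and $8\varepsilon\delta$, respectively. Altogether,

$$e_{j+1}-e_j\le\frac{8\varepsilon}{\sqrt{j+1}}+30\varepsilon\delta.$$

Summing from $e_0=0$ proves the lemma. ∎

**Lemma 2.** *For some $t<K$, we have $e_t+e_{t+1}\ge\frac12$.*

*Proof.* Let $H_t$ be the entropy of $P^t(p,\cdot)$, which is the same for all $p\in O$. Since $H_0=0$ and $H_K\le\log(2n)$, some $t<K$ satisfies

$$\sum_qP(p,q)\,\mathrm{KL}\big(P^t(q,\cdot)\,\big\|\,P^{t+1}(p,\cdot)\big)=H_{t+1}-H_t\le\tfrac1{32}.$$

Let $\Delta(p,q)=\|P^t(q,\cdot)-P^{t+1}(p,\cdot)\|_1$. The inequalities of Pinsker and Jensen give $\sum_qP(p,q)\Delta(p,q)\le\frac14$. Hence

$$\mathbb E_g\big[w_g(p)\Delta(p,gp)\big]\le\tfrac12.$$

Now draw $(g,I)$ *jointly*, as in the definition of $I$, with $p$ uniform and independent of them. Since $gI=I$,

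$$2=|h(p)-h(gp)|\le|h(p)-h_{t+1}(p)|+\Delta(p,gp)+|h_t(gp)-h(gp)|.$$

Multiply by $w_g(p)\le1$ and take expectations. We obtain

$$1\le2(1-2\delta)\le e_{t+1}+\tfrac12+e_t.\qquad∎$$

Together, the two lemmas give $\frac14\le16\varepsilon\sqrt K+30\varepsilon\delta K$. Under (5), the right side is less than $\frac{16}{70}+\frac{30}{4900}<\frac14$. This contradiction proves (4), and with it Proposition 2. ∎

### B.2 Proof of Theorem 2

Let $\eta=\theta/(3n)$. There are finitely many $n$-vertex graphs, so every approximation below can be made uniform over them. Call two vertices *twins* if they have the same neighborhood.

**Names.** Give the first two coordinates zero incoming weights and zero bias, so that they contain pure noise. Quantize these two coordinates of $\sum_{u\in\Gamma(v)}x_u(1)$, using finite partitions of $\mathbb R$ into intervals with nonzero endpoints. Call the results the *name* and the *coin* of $v$.

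The coins are independent of the names, and twins receive the same name and coin. For two non-twins, the difference of the unquantized names is Gaussian with variance at least $\sigma^2$. We can thus choose the first partition so that, with probability at least $1-\eta$, all non-twins have distinct names.

Define

$$\mathcal T_v(0)=(\text{name},\text{coin}),\qquad\mathcal T_v(j+1)=\{\!\{\mathcal T_u(j):u\in\Gamma(v)\}\!\}.$$

We first give a readout that uses $\mathcal T_v(0),\ldots,\mathcal T_v(n+1)$. We then compute these objects with rule (1).

**The readout.** An isolated vertex sees $\mathcal T_v(1)=\emptyset$ and stays out of $S$. Any other vertex $v$ can unpack its nested multisets to find the set of values of $\mathcal T_u(j)$ over all $u$ in its component $C$, for each $j\le2$.

Suppose that non-twins have distinct names, and ignore the coins for now. Let $L$ be the set of names in $C$, and let $R$ be the set of multisets $\mathcal T_u(1)$ for $u\in C$. Join $p\in L$ to $q\in R$ when $p$ occurs in $q$.

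Each side is in bijection with the twin classes of $C$. Weight each element by the size of its class. For a name, this size is its multiplicity in any $\mathcal T_u(1)$ containing it. For an element of $R$, it is its multiplicity in any $\mathcal T_u(2)$ containing it. So all vertices of $C$ construct the same weighted graph $B$.

The map $g$ that exchanges the name of $u$ with $\mathcal T_u(1)$ is a polarity, and $B/g$ is $C$ with twins merged. A maximum independent set is a union of twin classes, so $\mathrm{vc}(B/g)=\mathrm{vc}(C)$. Each vertex knows its own pair $\{p,gp\}$.

The vertices of $C$ also share the coin attached to the smallest name. Given the names, this coin is a quantized $N(0,\sigma^2D)$ variable. Here $D\ge1$ is the degree of the corresponding vertex, which can be read from $B$.

Only finitely many graphs $B$ can occur. So if the second partition is fine enough, this coin selects a rule $F$ whose law is within total variation distance $\eta$ of the law in Proposition 2. A vertex joins $S$ exactly when its pair is outside $F$.

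Conditionally on any names that separate non-twins, $S$ is a cover. Summing over components,

$$\mathbb E|S|\le(2-2\theta)\,\mathrm{vc}(G)+\eta n.$$

**The weights.** Split the coordinates into blocks $0,\ldots,n+2$, where block 0 consists of the two noise coordinates. Let block $j+1$ read only block $j$. Write $y_v(j)$ for block $j$ of $x_v(j+1)$. Then (1) becomes a layered network,

$$y_v(j+1)=\mathrm{relu}\Big(W_j\sum_{u\in\Gamma(v)}y_u(j)+b_j\Big)+\text{noise}.$$

First omit the noise outside block 0. We choose weights and linear maps $E_j$ so that $E_jy_v(j+1)$ approximates the one-hot encoding of $\mathcal T_v(j)$, which takes finitely many values. We use the fact that one-hidden-layer ReLU networks approximate any continuous function uniformly on a compact set (Leshno et al., 1993). Since these networks form a vector space, they also interpolate any function on a finite set.

For $j=0$, we approximate the one-hot quantizer on a compact set that avoids the cell boundaries and contains all inputs with probability at least $1-\eta/2$.

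For the next layers, note that the sum of the one-hot encodings of $\mathcal T_u(j)$ over $u\in\Gamma(v)$ is a count vector that determines $\mathcal T_v(j+1)$. Choose a network that maps each possible count vector exactly to the corresponding one-hot encoding. Its hidden layer, composed with $E_j$, defines $W_{j+1}$ and $b_{j+1}$. Its output layer defines $E_{j+1}$, with any output bias supplied by a constant hidden unit.

Each of these later maps from count vectors to encodings is Lipschitz and is chosen independently of the first approximation. So a sufficiently accurate first approximation keeps every coordinate error below $1/8$.

Now restore the noise, and multiply $W_0$ and all the $b_j$ by $\lambda>0$. The variables $y_v(j)/\lambda$, for $j\ge1$, follow the recursion just constructed, with noise of variance $\sigma^2/\lambda^2$. For large $\lambda$, rounding $E_jy_v(j+1)/\lambda$ therefore recovers every $\mathcal T_v(j)$ with $j\le n+1$, with probability at least $1-\eta$.

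Naming or decoding fails with probability at most $2\eta\le1/n$, so the scheme is valid. Since $\mathrm{vc}(G)\ge1$,

$$\mathbb E|S|\le(2-2\theta)\,\mathrm{vc}(G)+3\eta n\le(2-\theta)\,\mathrm{vc}(G).\qquad∎$$

## C Proof of Theorem 3

**The graphs.** Arrange $\ell^3$ *cells* in $\ell^2$ rows of $\ell$ cells each. Every cell consists of two disjoint $\ell$-cliques. Join all vertices that lie in different rows, and add no edges between cells of the same row.

For a set $J$ of cells, let $G_J$ be the twist by the involution that exchanges the two cliques of each cell in $J$, along a fixed bijection. An untwisted cell has independence number 2. A twisted cell is $K_{\ell,\ell}$ minus a perfect matching, and has independence number $\ell$. Every independent set lies in a single row.

Let $J_0$ contain each cell independently with probability $1/\ell$. Let $J$ be the union of $J_0$ and one uniformly random row. Then $G_J$ always has independence number $\ell^2$.

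**The first selection.** Couple the runs by Proposition 1, and condition on the underlying run and the tie-breaking order. The scores in a cell now depend only on whether that cell is twisted.

List the $2\ell^3$ statements "cell $c$ is twisted" and "cell $c$ is untwisted" in decreasing order of the best resulting score in $c$, using the tie-breaking order. The first selected vertex lies in the cell of the first true statement.

Scan this list for the set $J_0$, revealing cells as they appear, and stop at the first true statement. Given that all earlier statements are false, each statement is true with probability at least $1/\ell$. So the expected number of revealed cells is at most $\ell$.

Each newly revealed cell is twisted with probability $1/\ell$, so the expected number of revealed twisted cells is at most 1. The row where the scan stops contains, in expectation, at most one unrevealed twisted cell. Hence, in $G_{J_0}$, the expected independence number of that row is at most $2\cdot\ell+\ell\cdot2=4\ell$.

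The uniformly random row contains a revealed cell with probability at most $\ell/\ell^2$. If it contains none, then the scan for $J$ stops at the same cell, and that cell's row is the same in $G_J$ as in $G_{J_0}$. The output is confined to this row.

The expected output size is therefore at most $4\ell+\ell^{-1}\cdot\ell^2=5\ell$. Some fixed $J$ satisfies the same bound. ∎
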